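# The storage capacity of threshold networks at non-zero stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic minimal error rate of networks of $K$ Boolean perceptrons followed by a Boolean decoder, when randomly labelled Gaussian patterns must be stored with a fixed stability $\kappa>0$. We take $K\to\infty$ with input dimension $N\ge K^4$. The decoder ranges over any class that contains AND and OR and has $\exp o(NK/\sqrt{\log K})$ members, for example all threshold circuits with $K$ gates. For output bias $m_{\rm o}$, the capacity per first-layer weight is asymptotic to $s/[(1-|m_{\rm o}|)\kappa\sqrt{2\log K}]$, where $s=\log2$ for Ising and $s=\frac14\log\log K$ for spherical weights. It therefore vanishes for every positive stability. The optimum is attained by an AND or an OR of perceptrons with large thresholds. The matching bound rests on a sharp Gaussian isoperimetric inequality for arbitrary Boolean functions of $K$ half-spaces.

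## 1. Introduction

In Gardner's theory of the Boolean perceptron [1], patterns are stored with a prescribed stability $\kappa$. For a single perceptron with spherical or Ising weights [2, 3], a small stability changes the capacity only slightly, and the free energies of both models have recently been determined rigorously [4]. Much less is known for multilayer networks. At zero stability, $K$ spherical hidden units on $N$ inputs can store about $NK$ patterns [5], and cannot store more than about $NK\log_2K$ [6]. Here we ask what becomes of this capacity when $\kappa>0$.

The question goes back to West and Saad [7]. Their replica calculation shows that a perceptron with $\kappa>0$, loaded far above saturation, develops a large threshold even when the outputs are unbiased. They intended to iterate this result to obtain the capacity of networks built one unit at a time. For the upstart algorithm they predicted a capacity per weight that grows logarithmically in $K$, with a slope that decays exponentially with the stability [8] (see also [9]). Such calculations are not rigorous, and they do not address the best possible network.

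We solve the problem to leading order for Gaussian inputs and fixed $\kappa>0$, when $K\to\infty$, $N\ge K^4$ and the class of decoders is not too large. The capacity per weight tends to zero, and we find its exact asymptotics together with the error rate above saturation. The large-threshold phase of [7] turns out to be optimal. For Ising weights, the gain of the best network over a constant output is $K$ times the gain predicted there for one perceptron.

The closest rigorous results are the laws of robustness of Bubeck, Li and Nagaraj [10] and of Bubeck and Sellke [11], with recent extensions to unbounded weights [12] and to discontinuous classifiers [13]. In our normalization, bounds of this kind permit a load of order $\kappa^{-2}$ per parameter, up to logarithmic factors. They do not imply that the load must vanish. Indeed, we show that a network of quadratic units achieves a small error rate at a small fixed load, at which no threshold network improves on a constant output.

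The main step is geometric. Outside a subspace of dimension $K^{1-c}$, the boundary of any Boolean function of $K$ half-spaces is as expensive to avoid as a hyperplane at distance $\sqrt{2\log K}$ from the origin. The use of hypercontractivity to gain a factor $\log K$ comes from Kahn, Kalai and Linial, Talagrand and Friedgut [14], and has Gaussian versions [15]. Those results work with coordinates or a given decomposition of the identity. Our hyperplanes may be arbitrarily degenerate, no bound on the surface area is available, and we need the sharp constant. We handle the degeneracy with the Park–Pham theorem [16].

Section 2 introduces the model and contains the theorems and their proofs. Section 3 compares the results with the replica predictions and with smooth hidden units. Section 4 gives a summary.

## 2. Error rate of threshold networks

The results are stated in section 2.1, and the geometric inequality is proved in section 2.2. In section 2.3 we use it to bound the error rate of every network from below. In section 2.4 we show that this bound is attained.

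### 2.1. The model and the main results

There are $p=\alpha NK$ independent standard Gaussian inputs $\xi^\mu\in\mathbb R^N$. The targets $\zeta^\mu=\pm1$ are independent of each other and of the inputs, and have mean $m_{\rm o}\in(-1,1)$. The output of the network is
$$\sigma(\xi)=\Psi\big(\operatorname{sgn}(w_1\cdot\xi-\theta_1),\dots,\operatorname{sgn}(w_K\cdot\xi-\theta_K)\big).\tag{1}$$
The thresholds $\theta_k$ are real. Each weight vector $w_k$ lies on the unit sphere (spherical case) or in $\{\pm N^{-1/2}\}^N$ (Ising case). The decoder $\Psi:\{\pm1\}^K\to\{\pm1\}$ belongs to a given class $\mathcal D$.

Pattern $\mu$ is *stored with stability $\kappa$* if $\sigma(\xi)=\zeta^\mu$ whenever $|\xi-\xi^\mu|<\kappa$. For one perceptron this is the usual condition $\zeta^\mu(w\cdot\xi^\mu-\theta)\ge\kappa$. The error rate $\epsilon$ is the smallest fraction of patterns not stored, minimized over weights, thresholds and decoder.

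Put $T=\sqrt{2\log K}$. We consider the limit
$$K\to\infty,\qquad N\ge K^4,\qquad \mathrm{AND},\mathrm{OR}\in\mathcal D,\qquad \log|\mathcal D|=o(NK/T).\tag{2}$$
A threshold gate with $n$ binary inputs computes one of at most $2^{n^2}$ functions. Hence (2) allows all threshold circuits of any depth with at most $K$ gates above the first layer. If $N\ge2^K$, it allows all Boolean decoders. Define
$$\epsilon^\infty=\frac{1-|m_{\rm o}|}2,\qquad \alpha_{\rm c}=\frac{s}{2\epsilon^\infty\kappa T},\qquad s=\begin{cases}\log2&\text{Ising}\\ \tfrac14\log\log K&\text{spherical.}\end{cases}\tag{3}$$

**Theorem 1.** *Fix $\kappa>0$ and $m_{\rm o}\in(-1,1)$. In the limit (2), suppose that $\alpha/\alpha_{\rm c}\to x\in[0,\infty]$.*

*(a) If $x<1$, then $\epsilon=0$ with probability tending to one.*

*(b) If $x\ge1$, then $\epsilon\to\epsilon^\infty(1-1/x)$ in probability.*

*In both cases the stated value is attained with the decoder OR if $m_{\rm o}\le0$, and with AND if $m_{\rm o}\ge0$.*

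For the geometric result, let $\sigma$ be a function of the form (1) on $\mathbb R^K$, with arbitrary unit vectors $w_k$ and an arbitrary decoder. Define
$$\begin{aligned}C_\pm&=\{z:\ \sigma(z)=\pm1,\ |w_k\cdot z-\theta_k|\ge K^{-4}\text{ for all }k\},\\ D_\pm(z)&=\min\{K,\operatorname{dist}(z,C_\mp)\},\qquad B_\pm(\kappa)=\{z:D_\pm(z)\ge\kappa\}.\end{aligned}\tag{4}$$
The functions $D_\pm$ are 1-Lipschitz. For $\kappa\le K$, the set $B_\pm(\kappa)$ contains every point classified as $\pm1$ with stability $\kappa$. The tolerance $K^{-4}$ will allow us to round the parameters.

Let $\gamma$ denote standard Gaussian measure. Given a subspace $Y$, we write $y$ for the projection of $z$ onto $Y$, and $\gamma_y$ for the conditional law of $z$ given $y$.

**Theorem 2.** *For all $\kappa,\delta>0$ there are $c>0$ and $K_0$ with the following property. For $K\ge K_0$ and every such $\sigma$, there is a subspace $Y$ with $\dim Y\le K^{1-c}$ such that*
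$$\gamma_y(B_+(\kappa))\,\gamma_y(B_-(\kappa))\le e^{-(2\kappa-\delta)T}\tag{5}$$
*for all $y\in Y$ outside a set of Gaussian measure $\delta$.*

For general sets at distance $2\kappa$, Gaussian isoperimetry bounds the product of the measures only by a constant depending on $\kappa$. The constant $2\kappa$ in (5) cannot be increased, since section 2.3 would then contradict section 2.4.

Below, $C$ and $c$ are positive constants that may depend on fixed parameters, but not on $K$, $N$ or the network. We always take $K$ large. We write $H(u)$ for the upper tail of a standard Gaussian variable.

We use Gaussian concentration and two standard forms of hypercontractivity [17]. First, a polynomial $P$ of degree at most $d$ satisfies $\|P\|_\varrho\le(\varrho-1)^{d/2}\|P\|_2$ for $\varrho\ge2$. Second, standard Gaussians with correlation $q\in[0,1]$ both lie in a set $A$ with probability at most $\gamma(A)^{2/(1+q)}$.

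We also need the following estimate, whose proof follows an argument of Schechtman [18]. A *frame* is a matrix with orthonormal rows, and $\|\cdot\|$ is the operator norm.

**Lemma 1.** *Let $V,V'$ be frames with $VV'^{\mathsf T}$ symmetric, let $F$ be $L$-Lipschitz, and let $\xi$ be standard Gaussian. Then*
$$\mathbb E\,e^{t[F(V\xi)-F(V'\xi)]}\le e^{t^2L^2\|V-V'\|^2/2}\qquad(t\in\mathbb R).$$

*Proof.* Since $(V+V')(V-V')^{\mathsf T}=0$, the vectors $(V+V')\xi$ and $(V-V')\xi$ are independent. Given the first, the difference is an odd $L$-Lipschitz function of the second. Gaussian concentration gives the claim. ∎

### 2.2. Isoperimetry for Boolean functions of half-spaces

To prove theorem 2 we construct a 1-Lipschitz function that separates most of $B_+(\kappa)$ from most of $B_-(\kappa)$. We then show that, given $y$, its tails decay at a rate close to $T$.

Fix $\eta\in(0,\min(1,\kappa)/10)$, to be chosen small at the end. The function $\varrho^{-1}-\frac12+\frac14(1-\eta)\log(\varrho-1)$ vanishes at $\varrho=2$ and has derivative $-\eta/4$ there. We may therefore fix $\varrho>2$ and $a\in(0,1/10)$ with
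$$\varrho^{-1}-\tfrac12+\tfrac14(1-\eta)\log(\varrho-1)=-6a.\tag{6}$$
Set $r=K^{-4a}$ and $\nu=1/\log K$.

#### 2.2.1. A seminorm adapted to the hyperplanes

For a subspace $U$, let $P$ be the projection onto $U^\perp$, and put
$$J=\{k:|Pw_k|>K^{-4}\},\qquad u_k=Pw_k/|Pw_k|\quad(k\in J).$$
We first choose $U$ so that
$$\dim U\le18K^{1-a}\log K,\qquad\sum_{k\in J}(u_k\cdot v)^2\le K^a|v|^2\quad\text{for all }v.\tag{7}$$
Start with $U=\{0\}$. If the second inequality fails, it fails for a unit vector $v\perp U$, which we add to $U$. The potential $\sum_k\log(|Pw_k|^2+K^{-8})$ then falls by at least $\frac12\sum_{k\in J}(u_k\cdot v)^2\ge K^a/2$. The potential lies in $[-8K\log K,K\log2]$, so the process ends with (7).

For $R\subset J$, define
$$\begin{aligned}\operatorname{cl}R&=\{k\in J:\operatorname{dist}(u_k,\operatorname{span}\{u_j:j\in R\})<\tfrac12\},\\ U_R&=U+\operatorname{span}\{u_k:k\in\operatorname{cl}R\}.\end{aligned}$$
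Both increase with $R$. Summing (7) over an orthonormal basis of $\operatorname{span}\{u_j:j\in R\}$ gives $|\operatorname{cl}R|\le\frac43K^a|R|$. Let $\Pi_R$ be the projection onto $U_R$.

Now let $R$ contain each element of $J$ independently with probability $K^{-3a}$. Then
$$\operatorname{tr}\mathbb E_R\Pi_R\le K^{1-a/2}.\tag{8}$$
Define
$$\|v\|_*=\mathbb E_R\Big[|\Pi_Rv|+r^{-1}\max_{k\in J}|u_k\cdot(v-\Pi_Rv)|\Big]+|v|/K,\tag{9}$$
where an empty maximum is zero.

#### 2.2.2. Separation of the two classes

Call an increasing family $\mathcal F$ of subsets of $J$ *$t$-small* if there is a collection $\mathcal G$ with $\sum_{S\in\mathcal G}t^{|S|}\le\frac12$ such that every member of $\mathcal F$ contains a member of $\mathcal G$. The Park–Pham theorem [16] states the following, with an absolute constant $C$. If $|J|\le K$ and $\mathcal F$ is not $t$-small, then a random set containing each element independently with probability at least $Ct\log K$ belongs to $\mathcal F$ with probability at least $\frac12$.

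**Lemma 2.** *Let $g$ be standard Gaussian in $\mathbb R^K$ and let $z_+,z_-\in\mathbb R^K$. If $\mathbb P(D_\pm(z_\pm+\nu g)\ge\eta)\ge0.9$ for both signs, then $\|z_--z_+\|_*\ge\eta/2$.*

*Proof.* Suppose that $v=z_--z_+$ has $\|v\|_*<\eta/2$, so that $|v|\le K/2$. Call a set $R\subset J$ *blocking* if there is no $v'\perp U_R$ with
$$|v'-v|<\eta,\qquad|v'|\le K/2,\qquad\max_{k\in J}|u_k\cdot v'|\le r.\tag{10}$$
The blocking sets form an increasing family $\mathcal F$. Taking $v'=v-\Pi_Rv$ and applying Markov's inequality to (9) gives $\mathbb P(R\in\mathcal F)<\frac12$.

Put $z=z_++\nu g$ and
$$S=\{k\in J:|w_k\cdot z-\theta_k|\le2r|Pw_k|\}.$$
Go through $S$ in increasing order, and keep $k$ if $u_k$ has distance at least $\frac12$ from the span of the vectors already kept. The resulting set $S_0$ satisfies $S\subset\operatorname{cl}S_0$.

With probability greater than $\frac12$, both events in the hypothesis occur and $|w_k\cdot z-\theta_k|>K^{-3}$ for all $k$. In that case $z\in C_+$. We claim that $S_0$ is then blocking.

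Otherwise, take $v'\perp U_{S_0}$ satisfying (10). There are three kinds of unit:

- if $k\in S$, then $w_k\in U_{S_0}$, so $w_k\cdot v'=0$;
- if $k\in J\setminus S$, then $|w_k\cdot v'|\le r|Pw_k|$;
- if $k\notin J$, then $|w_k\cdot v'|\le K^{-3}/2$.

In each case $|w_k\cdot v'|\le\frac12|w_k\cdot z-\theta_k|$. Hence $z+v'\in C_+$. But this point is at distance less than $\eta$ from $z_-+\nu g$, which contradicts $D_-(z_-+\nu g)\ge\eta$. Thus $\mathbb P(S_0\in\mathcal F)>\frac12$.

Next, fix $S'\subset J$ with $\mathbb P(S'\subset S_0)>0$. Each $u_k$ with $k\in S'$ has distance at least $\frac12$ from the span of its predecessors in $S'$. Condition on the projection of $g$ onto $U$. The event $k\in S$ then confines $u_k\cdot g$ to an interval of length $4r/\nu$. Given its predecessors, $u_k\cdot g$ has standard deviation at least $\frac12$, and hence density less than one. Therefore
$$\mathbb P(S'\subset S_0)\le(4r/\nu)^{|S'|}.$$
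By a union bound, $\mathcal F$ is not $(4r/\nu)$-small. Since $C(4r/\nu)\log K\le K^{-3a}$, the Park–Pham theorem gives $\mathbb P(R\in\mathcal F)\ge\frac12$. This is a contradiction. ∎

Put $\bar\nu=\sqrt{1-\nu^2}$ and
$$G_\pm=\{z:\mathbb P_g(D_\pm(\bar\nu z+\nu g)\ge\kappa-\eta)\ge0.9\}.$$
Apply lemma 1 to the frames $(I,0)$ and $(\bar\nu I,\nu I)$, whose squared distance is at most $2\nu^2$. Together with Markov's inequality, this gives
$$\gamma(B_\pm(\kappa)\setminus G_\pm)\le10\,e^{-\eta^2/(4\nu^2)}\le1/K.\tag{11}$$

Let $\Delta=2\kappa-4\eta$ and
$$\|v\|_\diamond=\inf\{|v_1|+(4\kappa/\eta)\|v_2\|_*:v=v_1+v_2\}.$$
If $z\in G_+$ and $z'\in G_-$, then $\|z'-z\|_\diamond\ge\Delta$. Otherwise $z'-z=v_1+v_2$ with $|v_1|<\Delta$ and $\|v_2\|_*<\eta/2$. The points $z_+=\bar\nu(z+v_1/2)$ and $z_-=\bar\nu(z'-v_1/2)$ would then contradict lemma 2.

Consequently $f(z)=\min\{\Delta,\inf_{z'\in G_-}\|z-z'\|_\diamond\}$ takes values in $[0,\Delta]$ and satisfies
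$$f=0\text{ on }G_-,\qquad f=\Delta\text{ on }G_+,\qquad|f(z)-f(z')|\le\min\{|z-z'|,\,C\|z-z'\|_*\}.\tag{12}$$

#### 2.2.3. An improved Poincaré inequality

Let $Y$ be spanned by the eigenvectors of $\mathbb E_R\Pi_R$ with eigenvalue above $K^{-a/4}$ and those of $\mathbb E[\nabla f\,\nabla f^{\mathsf T}]$ with eigenvalue above $K^{a-1}$. The second matrix has trace at most one. With (8), this gives $\dim Y\le K^{1-a/5}$. For $v\perp Y$ we have
$$\mathbb E_R|\Pi_Rv|\le K^{-a/8}|v|,\qquad\mathbb E(v\cdot\nabla f)^2\le K^{a-1}|v|^2.\tag{13}$$
Let $d=(1-\eta)T^2/4$. We write $H^1(\gamma)$ for the Gaussian Sobolev space.

**Lemma 3.** *Let $F(z)=\chi(y)\varphi(f(z))$, where $\chi\in H^1(\gamma)$, $0\le\chi\le1$, and $\varphi$ is $L$-Lipschitz on $[0,\Delta]$. Then*
$$\mathbb E\operatorname{Var}(F\mid y)\le d^{-1}\,\mathbb E|\nabla F|^2+CL^2K^{-a/8}.\tag{14}$$

*Proof.* Expand $F$ in Hermite polynomials in coordinates adapted to $Y\oplus Y^\perp$. Let $Q$ be the gradient along $Y^\perp$ of the part of degree at most $d$. That part contributes at most $\mathbb E|Q|^2$ to the left-hand side of (14). The rest contributes at most $d^{-1}\mathbb E|\nabla F|^2$.

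The field $Q$ is the orthogonal projection of the $Y^\perp$-gradient of $F$ onto polynomials of degree at most $d-1$. Hence $\|Q\|_2\le L$, and (12) gives
$$\mathbb E|Q|^2=\mathbb E[Q\cdot\nabla F]\le CL\,\mathbb E\|Q\|_*.$$

Fix $R$. Each polynomial $u_k\cdot(Q-\Pi_RQ)$ has the form $v\cdot Q$ with $v\perp Y$ and $|v|\le1$. By (13), its $L^2$ norm is at most $LK^{(a-1)/2}$. Hypercontractivity and (6) now give
$$\mathbb E\max_{k\in J}|u_k\cdot(Q-\Pi_RQ)|\le K^{1/\varrho}(\varrho-1)^{d/2}LK^{(a-1)/2}=LK^{-11a/2}.$$
Inserting this and (13) into (9) yields $\mathbb E\|Q\|_*\le L(K^{-a/8}+K^{-3a/2}+K^{-1})$. ∎

#### 2.2.4. Conditional tails

We pass from (14) to exponential tails by a localized form of the Gromov–Milman argument [19]. Let $\bar f(y)=\mathbb E[f\mid y]$ and $\lambda=(1-\eta)T/2$.

**Lemma 4.** *For all $y$ outside a set of measure $\delta/2$, we have $\mathbb E[e^{2\lambda|f-\bar f(y)|}\mid y]\le e^{6\eta T}$.*

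*Proof.* Lemma 3 with $\chi=1$ and $\varphi(t)=t$ gives $\mathbb E\operatorname{Var}(f\mid y)=o(1)$. Thus
$$\gamma_y(|f-\bar f(y)|>\eta)\le\eta/8$$
outside a set of measure $o(1)$.

Suppose that the lemma fails. By the pigeonhole principle, there are $f_0\in[0,\Delta]$ and a set $\Omega_0\subset Y$ of measure at least $\beta=\delta\eta/(8\kappa)$ on which three things hold: the last display, the bound $|\bar f-f_0|\le\eta$, and the failure of the asserted inequality.

Let $\Omega$ be the closed $\eta$-neighbourhood of $\Omega_0$. Put $\varphi(t)=e^{\lambda|t-f_0|}$ and $\psi(y)=\mathbb E[\varphi(f)^2\mid y]$. Since $f$ is 1-Lipschitz, every $y\in\Omega$ satisfies
$$\gamma_y(|f-f_0|>3\eta)\le\eta/8,\qquad\psi(y)\ge e^{6\eta T-4\lambda\eta}\ge e^{4\eta T}.\tag{15}$$
By Cauchy–Schwarz, $\mathbb E[\varphi(f)\mid y]\le e^{3\lambda\eta}+\sqrt{\eta\psi/8}$ on $\Omega$. Therefore
$$\operatorname{Var}(\varphi(f)\mid y)\ge(1-\eta/4)\psi(y)-2e^{3\eta T}\qquad(y\in\Omega).\tag{16}$$

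Set $A=2/(\beta\eta^2)$. Choose $\chi$ to minimize $\int_Y(|\nabla\chi|^2-A\chi^2)\,d\gamma$ over $\chi\in H^1(\gamma)$ with $0\le\chi\le1_\Omega$. A minimizer exists because $H^1(\gamma)$ embeds compactly in $L^2(\gamma)$. The trial function $(1-\operatorname{dist}(y,\Omega_0)/\eta)_+$ shows that the minimum is at most $-A\beta/2$. Hence $\int\chi^2\,d\gamma\ge\beta/2$.

The function $\psi$ is positive, bounded and Lipschitz, so $\chi(1-t\psi)$ is admissible for small $t>0$. Minimality gives
$$\int\nabla\chi\cdot\nabla(\chi\psi)\,d\gamma\le A\int\chi^2\psi\,d\gamma.$$
For $F=\chi\,\varphi(f)$ it follows that
$$\mathbb E|\nabla F|^2=\mathbb E\big[\chi^2|\nabla\varphi(f)|^2\big]+\int\nabla\chi\cdot\nabla(\chi\psi)\,d\gamma\le(\lambda^2+A)\int\chi^2\psi\,d\gamma.$$

Now $(\lambda^2+A)/d\le1-\eta/2$, and the Lipschitz constant of $\varphi$ on $[0,\Delta]$ is $K^{o(1)}$. Combining (14) with (16) gives $\frac\eta4\int\chi^2\psi\,d\gamma\le3e^{3\eta T}$. By (15), the left-hand side is at least $\eta\beta e^{4\eta T}/8$. This is impossible for large $K$. ∎

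*Proof of theorem 2.* For $y$ as in lemma 4, Markov's inequality and (12) give
$$\gamma_y(G_-)\le e^{6\eta T-2\lambda\bar f(y)},\qquad\gamma_y(G_+)\le e^{6\eta T-2\lambda(\Delta-\bar f(y))}.$$
By (11), both $\gamma_y(B_\pm(\kappa)\setminus G_\pm)$ are at most $K^{-1/2}$ outside a further set of measure $2K^{-1/2}$. The product in (5) is therefore at most
$$\exp\{[12\eta-(1-\eta)(2\kappa-4\eta)]T\}+3K^{-1/2}.$$
Choosing $\eta$ small proves the theorem. ∎

### 2.3. Lower bound on the error rate

#### 2.3.1. Uniformity over the weights

For a function $F(z,\zeta)$ and an $n\times N$ frame $V$, write $S_F(V)=\sum_\mu F(V\xi^\mu,\zeta^\mu)$.

**Lemma 5.** *Let $n\le K$ and $0<\delta\le1$. There is a fixed set $\mathcal N_\delta$ of $n\times N$ frames with $\log|\mathcal N_\delta|\le(1+o(1))nN\log(3/\delta)$ and the following property. If $F$ is $L$-Lipschitz in $z$ and $u\ge1$, then with probability at least $1-e^{-u}$*
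$$\sup_VS_F(V)\le\max_{V\in\mathcal N_\delta}S_F(V)+CL\delta\sqrt{p\,[nN\log(3/\delta)+u]}.$$

*Proof.* In operator norm, take a $\delta$-net of frames $V_0$ with at most $(3/\delta)^{nN}$ elements. Take also a $\delta/\sqrt n$-net of orthogonal $n\times n$ matrices $O_0$ with at most $(3\sqrt n/\delta)^{n^2}$ elements. Let $\mathcal N_\delta$ consist of the products $O_0V_0$.

Given $V$, choose $V_0$ within distance $\delta$. By polar decomposition, choose an orthogonal $O$ such that $V(OV_0)^{\mathsf T}$ is positive semidefinite. The least singular value of $VV_0^{\mathsf T}$ is at least $1-\delta^2/2$, so $\|V-OV_0\|\le\delta$. Lemma 1 applies to this pair.

Replacing $O$ by the nearest $O_0$ changes $F$ by a centred variable bounded by $L\delta|V_0\xi|/\sqrt n$. Thus, given the targets, $S_F(V)-S_F(O_0V_0)$ is centred and sub-Gaussian with scale $CL\delta\sqrt p$.

Now chain along the nets $\mathcal N_{\delta2^{-j}}$, $j\ge0$. At level $j$ there are at most $\exp[CnN\log(3\cdot2^j/\delta)]$ links, each with scale $CL\delta2^{-j}\sqrt p$. Take a union bound with failure probability $e^{-u-j-1}$ at level $j$, and sum over $j$. ∎

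#### 2.3.2. Proof of the lower bound in theorem 1

We may assume $x>1$, so that $p\ge cNK/T$.

For each weight matrix, fix a $K\times N$ frame $V$ whose row space contains all the $w_k$. In the Ising case this gives at most $2^{NK}$ frames. The network is a function on $\mathbb R^K$ of $z^\mu=V\xi^\mu$, and $V$ maps a ball onto a ball of the same radius. With probability tending to one, the input matrix has norm at most $3\sqrt p$. Then, for every $V$, at most $9p/K$ patterns have $|z^\mu|>K$.

Clip the thresholds to $[-2K,2K]$, which does not change the network on $|z|<2K$. Then round the thresholds, and the unit normals in $\mathbb R^K$, to nets of precision $K^{-6}$. On $|z|<2K$, rounding changes each field $w_k\cdot z-\theta_k$ by less than $K^{-4}$. So every stored pattern with $|z^\mu|\le K$ lies in the set $B_{\zeta^\mu}(\kappa)$ of the rounded network.

The number of rounded networks is at most $e^{CK^2\log K}|\mathcal D|=e^{o(p)}$. Choose $u=o(p)$ such that $e^{-u}$ times this number tends to zero. It suffices to treat one rounded network with failure probability $O(e^{-u})$.

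Fix a small $\eta>0$, and take $Y$ from theorem 2 with stability $\kappa-2\eta$ and tolerance $\eta$. Define
$$\begin{aligned}A_\pm(y)&=\min\{2\kappa T,\,-\log\gamma_y(B_\pm(\kappa-2\eta))\},\\ a_\pm(y)&=\sup_{y'\in Y}\,[A_\pm(y')-2\kappa T|y-y'|/\eta].\end{aligned}$$
The functions $a_\pm$ take values in $[0,2\kappa T]$ and are $CT$-Lipschitz. Put $\ell=(2\kappa-5\eta)T$. Since $a_\pm\ge A_\pm$, we have $a_++a_-\ge\ell$ outside a set of measure $\eta$.

If $|y-y'|\le\eta$, the section of $B_\pm(\kappa-\eta)$ over $y$ is contained in the section of $B_\pm(\kappa-2\eta)$ over $y'$. More distant $y'$ give negative terms in the supremum. Hence
$$\gamma_y(B_\pm(\kappa-\eta))\le e^{-a_\pm(y)}\qquad\text{for every }y.\tag{17}$$

Introduce the bounded $CT$-Lipschitz functions
$$F_1(z,\zeta)=a_\zeta(y)\min\{1,(D_\zeta(z)-\kappa+\eta)_+/\eta\},\qquad F_2(z,\zeta)=(\ell-a_\zeta(y))_+.$$
They are non-negative, and $F_1+F_2\ge\ell$ when $z\in B_\zeta(\kappa)$. By (17), $\mathbb E\,e^{F_1}\le2$.

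The sum $(\ell-a_+)_++(\ell-a_-)_+$ is at most $\ell$ when $a_++a_-\ge\ell$, and is always at most $2\ell$. Each target value has probability at most $1-\epsilon^\infty$. Therefore $\mathbb EF_2\le(1-\epsilon^\infty+\eta)\ell$.

The function $F_2$ depends on at most $K^{1-c}$ coordinates. Apply lemma 5 to these coordinates with $\delta=1$, and use Hoeffding's inequality on the net. Since $NK^{1-c}=o(p)$, we obtain
$$\sup_VS_{F_2}(V)\le(1-\epsilon^\infty+\eta)\ell p+o(pT).\tag{18}$$

For a fixed frame, $\mathbb P(S_{F_1}(V)>p\log2+t)\le e^{-t}$. In the Ising case we take a union bound over the $2^{NK}$ frames. In the spherical case we take it over $\mathcal N_\delta$ with $\delta=(T\log T)^{-1/2}$, for which $\log(3/\delta)=(1+o(1))s$. Since $s/\alpha=O(T)$, the remainder in lemma 5 is $O(pT\delta\sqrt T)=o(pT)$. In both cases, uniformly over the relevant frames,
$$S_{F_1}(V)\le(1+o(1))NKs+o(pT).\tag{19}$$

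Add (18) and (19) and divide by $\ell p$. The fraction of patterns stored by any network is at most
$$1-\epsilon^\infty+\eta+\frac{(1+o(1))s}{(2\kappa-5\eta)T\alpha}+o(1).$$
By (3), $s/(2\kappa T\alpha)\to\epsilon^\infty/x$. Letting $\eta\downarrow0$ gives $\epsilon\ge\epsilon^\infty(1-1/x)-o(1)$ in probability. ∎

### 2.4. An optimal network

By symmetry, assume $m_{\rm o}\le0$, so that the positive patterns form the minority class. We use the decoder OR. Every unit will have all negative patterns well below its threshold and its own share of the positive patterns well above it.

For $x=\infty$ a constant output suffices, and the case $x=0$ follows by adding patterns. We therefore assume $0<x<\infty$, so that $p\le NK$. We condition on the targets throughout.

#### 2.4.1. Planting the hidden fields

Let $I(q)=-\frac12\log(1-q^2)$ in the spherical case, and
$$I(q)=\tfrac{1+q}2\log(1+q)+\tfrac{1-q}2\log(1-q)$$
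in the Ising case. In both cases $I(q)\ge q^2/2$.

Second-moment calculations for prescribed projections appear in [20]. To combine $K$ of them we use Talagrand's transport inequality [21]: any law $\pi$ satisfies $W_2(\pi,\gamma)^2\le2\,\mathrm{KL}(\pi\,|\,\gamma)$.

**Lemma 6.** *Fix $\eta>0$, and let $N\ge K^4/2$ and $p\le CNK$. Let $h_1,\dots,h_K\in\mathbb R^p$ be adapted to a filtration, with $\mathbb E|h_k|^2\le Cp$. Suppose that, given the past, $h_k$ has a density $L_k$ relative to $\gamma$ which satisfies*
$$\mathbb E[L_k(g)L_k(g')]\le e^{(1-\eta)NI(q)}\qquad(-1\le q\le1),\tag{20}$$
*where $g,g'$ are standard Gaussian vectors with cross-covariance $q$ times the identity. Then the $h_k$ can be coupled with a standard Gaussian $p\times N$ matrix $X$ and admissible weight vectors $w_k$ such that, with probability tending to one,*
$$\max_k|Xw_k-h_k|\le N^{2/5},\qquad\max_{j\ne k}|w_j\cdot w_k|\le N^{-1/2}\log N.$$

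*Proof.* Draw the $w_k$ uniformly and independently of everything else. The overlap bound follows by a union bound. Let $X_0$ be an independent Gaussian matrix, and define
$$M_k(X)=X+(h_k-Xw_k)w_k^{\mathsf T}.$$
Each $M_k$ is 1-Lipschitz in Frobenius norm, and $M_k(X)w_k=h_k$.

Given the past, including $w_1,\dots,w_{k-1}$, the matrix $M_k(X_0)$ has density $\mathbb E_wL_k(Xw)$ relative to $X_0$. By (20), the second moment of this density is at most $\mathbb E\,e^{(1-\eta)NI(w\cdot w')}\le2N$. For Ising weights, this holds because each of the $N+1$ overlap values has probability at most $e^{-NI(q)}$. For spherical weights, it holds because the overlap has density at most $\sqrt N(1-q^2)^{(N-3)/2}$.

The relative entropy is thus at most $\log2N$. By the transport inequality, the laws of $M_1\cdots M_k(X_0)$ and $M_1\cdots M_{k-1}(X_0)$ are within $W_2$-distance $\sqrt{2\log2N}$. So $Z=M_1\cdots M_K(X_0)$ can be coupled with a Gaussian matrix $X$ such that
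$$\mathbb E\|Z-X\|_{\rm F}^2\le2K^2\log2N.$$

Put $Z_j=M_j\cdots M_K(X_0)$. Telescoping gives
$$Zw_k-h_k=\sum_{j<k}(h_j-Z_{j+1}w_j)(w_j\cdot w_k).$$
The vector $w_j$ is independent of $Z_{j+1}$, and $\mathbb E\|Z_{j+1}\|_{\rm F}^2\le pN+CKp$. Hence $\mathbb E|h_j-Z_{j+1}w_j|\le C\sqrt p$. It follows that $\max_k|Zw_k-h_k|$ is $O(K^{3/2}\log N)$ in probability. Both errors are $o(N^{2/5})$ in probability. ∎

#### 2.4.2. Choice of the fields

Fix a small $\eta>0$, and put
$$b=T+2\kappa+3\eta,\qquad m=\Big\lfloor\frac{(1-2\eta)Ns}{(2\kappa+3\eta)T}\Big\rfloor.$$
Let $\bar b\le b+1$ be the mean of a standard Gaussian conditioned to exceed $b$.

We keep a pool of unassigned positive patterns, which initially contains all of them. At step $k$, let $n$ be the size of the pool. If $n\ge NKT^{-10}$, choose a uniformly random $m$-subset of the pool, assign it to unit $k$, and remove it. Given this choice, the coordinates of $h_k$ are independent, with the following laws:

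- on negative patterns, a standard Gaussian conditioned on $[-T,T]$;
- on the chosen subset, a standard Gaussian conditioned on $[b,\infty)$;
- on the rest of the pool, a unit-variance Gaussian with mean $-\tau$, where $\tau=\omega\bar b/(1-\omega)$ and $\omega=m/n\le T^{10}/K$;
- on the other positive patterns, a standard Gaussian.

If $n<NKT^{-10}$, we assign nothing and give every positive pattern a standard Gaussian field. Clearly $\mathbb E|h_k|^2\le Cp$. We now verify (20).

The density used for a negative pattern is even. By its Hermite expansion, it contributes a factor at most $1+3H(T)q^2$. Since $H(T)\le1/(KT)$, the negative patterns contribute $o(N)q^2$ to the logarithm of the left-hand side of (20).

For the pool, compare two independent choices of the subset. A pattern chosen twice contributes
$$a_{11}(q)=\mathbb P(g\ge b,\ g'\ge b)/H(b)^2,$$
where $g,g'$ are now scalars. A pattern chosen in neither contributes $e^{q\tau^2}$. A pattern chosen once contributes
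$$\mathbb E[e^{-q\tau g-q^2\tau^2/2}\mid g\ge b]\le e^{-q\tau\bar b},$$
because a unit-variance Gaussian restricted to a half-line has variance at most one.

Set $\Gamma(q)=a_{11}(q)e^{q(\tau^2+2\tau\bar b)}$. This is a power series with non-negative coefficients, with $\Gamma(0)=1$ and $\Gamma'(0)=(\bar b+\tau)^2$. Our choice of $\tau$ gives
$$(n-2m)\tau^2-2m\tau\bar b=-m\omega\Gamma'(0).$$
If the two subsets share $j$ patterns, the product over the pool is therefore at most $\Gamma(q)^je^{-qm\omega\Gamma'(0)}$.

The variable $j$ is hypergeometric. It is dominated in convex order by a binomial variable with parameters $m$ and $\omega$ [22]. The logarithm of the contribution of the pool is thus at most
$$\Lambda(q)=m\big[\log(1+\omega(\Gamma(q)-1))-q\omega\Gamma'(0)\big].$$

For $q\ge0$, hypercontractivity gives $\Gamma(q)\le2H(b)^{-2q/(1+q)}$. We also have
$$H(b)\le1/K,\qquad\log(\omega/H(b))\le(2\kappa+3\eta)T+O(\log T).$$
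There are three ranges of $q$.

- For $|q|\le\frac12$, the non-negativity of the coefficients gives $\Lambda\le4m\omega\Gamma(\frac12)q^2\le mK^{-1/3+o(1)}q^2$.
- For $q<-\frac12$, we have $\Gamma\le1$, so $\Lambda\le m\omega\Gamma'(0)=o(N)$.
- For $q>\frac12$, we have $\Lambda\le m\log\big(1+2(\omega/H(b))e^{-T^2(1-q)/4}\big)$.

Take $C_1=4(2\kappa+3\eta+1)$. If $\frac12<q\le1-C_1/T$, the last bound is at most $m\log3=o(N)$. If $q>1-C_1/T$, it is at most $(1-2\eta+o(1))Ns$, whereas
$$I(q)\ge I(1-C_1/T)=(1+o(1))s.$$
This proves (20), even with $N$ replaced by any $N'=(1-o(1))N$.

If the pool has fewer than $NKT^{-10}$ patterns after step $K$, we share these leftover patterns evenly among the units. Otherwise we abandon them. With $n_+$ positive patterns in total, at most $(n_+-Km)_+$ are abandoned.

#### 2.4.3. Removing the remaining errors

We correct the approximate fields by majority votes on reserved inputs, following the idea of Kim and Roche [23]. Reserve blocks of
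$$n_j=\lceil NT^{-3}4^{-j}\rceil\ge\sqrt N$$
input coordinates, for $1\le j\le j_*=\lceil\log_2\log N\rceil$. Apply lemma 6 to the other $N'=(1-O(T^{-3}))N$ coordinates, and multiply the resulting weights by $\sqrt{N'/N}$. The reserved weights will be $\pm N^{-1/2}$, so the complete weight vectors are admissible in both cases.

Fix a unit $k$. We ask for $w_k\cdot\xi^\mu\le T$ on negative patterns, and for $w_k\cdot\xi^\mu\ge b-\eta$ on the patterns assigned to it. Let $v_1\ge0$ be the vector of amounts by which these inequalities fail before the reserved inputs are used.

The rescaled planted fields satisfy all the inequalities except those for the leftover patterns. There are at most $\lceil NT^{-10}\rceil$ of these per unit. Given all the assignments, their planted fields are independent unit-variance Gaussians with means $o(1)$. Hence, with probability tending to one and for all units simultaneously,
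$$|v_1|\le N^{2/5}+C\sqrt N\,T^{-4}\le n_1/(2\sqrt N).$$

Suppose that $|v_j|\le n_j/(2\sqrt N)$. Let $X_j$ be block $j$ of the relevant inputs, with each row multiplied by its target. This is a Gaussian matrix independent of $v_j$. Put $e=v_j/|v_j|$, or take any non-negative unit vector if $v_j=0$. Choose the weights on this block to be $w^{(j)}=N^{-1/2}\operatorname{sgn}(X_j^{\mathsf T}e)$. Then
$$X_jw^{(j)}=N^{-1/2}\|X_j^{\mathsf T}e\|_1\,e+(I-ee^{\mathsf T})X_jw^{(j)}.$$
Except with probability $e^{-cn_j}$, we have $\|X_j^{\mathsf T}e\|_1\ge n_j/2$, and then the first term dominates $v_j$ coordinatewise. The second term is independent of $X_j^{\mathsf T}e$. Its coordinates are centred Gaussians with variance at most $n_j/N$.

Relax every inequality by $\eta_j=\eta/(2j^2)$, and let $v_{j+1}$ be the new vector of deficits. When the first term dominates $v_j$, the deficits are bounded by the amounts by which the second term falls below $-\eta_j$. Since $N\eta_j^2/(2n_j)\ge cT^32^j$, the expected sum of squares of these amounts is at most $pe^{-cT^32^j}$.

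For $j<j_*$, Markov's inequality shows that $|v_{j+1}|\le n_{j+1}/(2\sqrt N)$ fails with probability at most
$$e^{-cn_j}+4KT^616^{j+1}e^{-cT^32^j}.$$
At the last step, $v_{j_*+1}=0$ except with probability $e^{-cn_{j_*}}+pN^{-cT^3}$. These probabilities sum to $o(1/K)$, so the correction succeeds for all units simultaneously.

Since $\sum_j\eta_j<\eta$, each unit now has $w_k\cdot\xi^\mu\le T+\eta$ on all negative patterns, and $w_k\cdot\xi^\mu\ge T+2\kappa+\eta$ on its assigned patterns. With $\theta_k=T+\kappa+\eta$, the OR network stores every pattern that was not abandoned. Finally,
$$\frac{n_+}p\to\epsilon^\infty,\qquad\frac{Km}p\to\frac{2\kappa(1-2\eta)}{2\kappa+3\eta}\,\frac{\epsilon^\infty}x.$$
If $x<1$ and $\eta$ is small, no pattern is abandoned. If $x\ge1$, letting $\eta\downarrow0$ matches the bound of section 2.3. This completes the proof of theorem 1. ∎

## 3. Discussion

### 3.1. Comparison with the single perceptron

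Let $\alpha_0=p/N$ be the load as measured in [7]. For $1<x<\infty$, theorem 1 reads
$$\epsilon^\infty-\epsilon\sim K\,\frac{s}{2\kappa\theta\alpha_0},\qquad\theta=\sqrt{2\log\alpha_0}\sim T.\tag{21}$$
For Ising weights this is, to leading order, $K$ times the replica result in equations (43) and (49) of [7]. The gains of the individual units simply add until the minority class is exhausted, and no admissible decoder increases their sum at leading order.

For spherical weights no closed asymptotic form was obtained in [7]. In the network, (21) shows that $\log2$ is replaced by $\frac14\log\log K$. Both halves of the proof suggest the same reason. Directions whose overlap exceeds about $1-1/T$ are effectively the same unit, which leaves an entropy $\frac12\log T$ per weight.

### 3.2. Constructive algorithms

Suppose that the output on each pattern is determined by those hidden units whose fields have modulus at least $\kappa$. Then the pattern has stability $\kappa$ in our sense. The networks of section 2.4 have this stronger property, so theorem 1 holds for either definition.

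For Gaussian inputs and either notion of stability, logarithmic growth of the kind proposed in [8] therefore cannot persist in the limit (2) at any $\kappa>0$, whatever the algorithm. The decay of $\alpha_{\rm c}$ is slow, and the theorem says nothing quantitative about moderate $K$.

At $\kappa=0$ the spherical capacity per weight is bounded away from zero [5]. The limits $\kappa\to0$ and $K\to\infty$ consequently do not commute.

### 3.3. Smooth hidden units

At any fixed load $\alpha>0$, theorem 1 gives $\epsilon\to\epsilon^\infty$, the error rate of a constant output. This is caused by the threshold nonlinearity and not by the number of weights.

**Proposition 3.** *Fix $\alpha,\kappa>0$, and let $K\to\infty$ with $N\ge K^4$. With probability tending to one, there are spherical or Ising weights for which the classifier $\operatorname{sgn}(\sum_k(w_k\cdot\xi)^2-K)$ has error rate at most*
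$$H\big(1/(2\sqrt\alpha)-\sqrt2\,\kappa\big)+o(1)$$
*at stability $\kappa$.*

*Proof.* Put $t=(2\alpha K)^{-1/2}$. In lemma 6, take independent centred Gaussian fields $h_k^\mu$ with variance $1+\zeta^\mu t$. The left-hand side of (20) equals
$$(1-t^2q^2)^{-p/2}=e^{(1+o(1))Nq^2/4},$$
so the lemma applies.

The weight matrix $W$ satisfies $\|W\|=1+o(1)$ by the overlap bound. With $h^\mu=(h_k^\mu)_{k\le K}$, we also have $\sum_\mu|W\xi^\mu-h^\mu|^2\le KN^{4/5}=o(p)$. The variables $\zeta^\mu(|h^\mu|-\sqrt K)$ are independent and asymptotically Gaussian, with mean $(8\alpha)^{-1/2}$ and variance $\frac12$. A pattern is stored whenever $\zeta^\mu(|W\xi^\mu|-\sqrt K)\ge\kappa\|W\|$. The law of large numbers gives the claim. ∎

## 4. Summary and conclusions

For Gaussian inputs, fixed $\kappa>0$ and the limit (2), we have determined the leading-order capacity and error rate of multilayer threshold networks with spherical or Ising weights. The capacity per first-layer weight vanishes as $K$ grows. A single layer of perceptrons with thresholds near $\sqrt{2\log K}$, combined by OR or AND, is asymptotically as good as any deeper admissible network. The obstruction is theorem 2, which holds for every Boolean function of $K$ half-spaces.

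Three questions remain. First, we make no claim for the binary inputs of [7]. With such inputs a spherical unit can read one input bit with stability one on every pattern, which has no Gaussian analogue. Second, section 2.4 proves existence and does not supply an efficient algorithm. Third, we have not treated the crossover in which $\kappa$ tends to zero with $K$.
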